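\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\tF}{\tilde F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\harm}{harm}
\DeclareMathOperator{\avg}{avg}

\title{Differentially Private Decomposable Submodular Maximization\\ with Optimal Ratio and Optimal Error}
\author{Claude}
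\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider maximizing a sum of bounded submodular functions, one per agent, over a matroid $(\N,\I)$ under differential privacy. For non-monotone functions, Chaturvedi, Nguyen and Zakynthinou obtained a ratio close to $1/e$ with approximate privacy. We give a polynomial-time algorithm with pure privacy whose ratio is arbitrarily close to the best ratio of \emph{any} non-private algorithm making subexponentially many value queries. In particular, ratio $0.4641$ is achievable. The additive error is $O(\log|\I|/\eps)$, as for the inefficient Exponential Mechanism, and we show that this is optimal for every matroid of rank at least five. For monotone functions we obtain the same error with ratio arbitrarily close to $1-1/e$.
\end{abstract}

\section{Introduction}
A function $f:2^\N\to\mathbb R$ is submodular if the marginal value $f(u\mid S)=f(S\cup\{u\})-f(S)$ of an element $u\notin S$ can only fall as $S$ grows. Cuts, coverage, facility location and many objectives in data summarization have this property. A standard way to constrain their maximization is to require a set that is independent in a matroid.

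Often $f$ is \emph{decomposable}: it is a sum of submodular functions, each describing the preferences of one person. The chosen set should then reveal little about any one summand, a requirement formalized by differential privacy~\cite{DMNS}. Gupta et al.~\cite{GLMRT} treated monotone summands under a cardinality constraint. Chaturvedi, Nguyen and Zakynthinou~\cite{CNZ} gave $(\eps,\delta)$-private algorithms for matroids, with ratios close to $1-1/e$ for monotone summands and $1/e$ for general ones. Ghazi et al.~\cite{GKKMS} made the monotone result purely private, and asked whether the same can be done for the non-monotone one. Meanwhile the non-private ratio has risen well above $1/e$, so it is natural to ask whether privacy forces any loss in the ratio at all.

\subsection{Our contributions}
We show that it does not, even with pure privacy and the least possible additive error.

There is a set $D$ of $m$ agents, and agent $I$ holds a submodular function $f_I:2^\N\to[0,1]$, where $|\N|=n$. Other ranges are handled by scaling. We maximize $f=\sum_I f_I$ over a public matroid $\M=(\N,\I)$ of rank $r$, and $\OPT$ denotes an optimal set. We begin with the simpler, monotone case.

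\begin{theorem}[Informal]
For monotone agents, a polynomial-time $\eps$-differentially private algorithm finds $S\in\I$ such that, with probability $1-\gamma$,
\[f(S)\ge(1-1/e-\eta)f(\OPT)-O\Big(\frac{\log(|\I|/\gamma)+r\log(1/\eta)}{\eta\eps}\Big).\]
\end{theorem}

Let $\alpha^*$ be the supremum of the expected approximation ratios of randomized non-private algorithms that maximize a non-negative submodular function over a partition matroid with $2^{o(n)}$ value queries. These algorithms may query arbitrary sets and use unlimited computation. It is known that $0.4641<2\sqrt3-3\le\alpha^*\le8/17$~\cite{AD,FK}. Our main result is the following.

\begin{theorem}[Informal]\label{th:intro}
For every fixed $\eta>0$ and arbitrary agents, a polynomial-time $\eps$-differentially private algorithm finds $S\in\I$ such that, with probability $1-\gamma$,
\[f(S)\ge(\alpha^*-\eta)f(\OPT)-O_\eta\Big(\frac{\log(|\I|/\gamma)}{\eps}\Big).\]
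\end{theorem}

This answers the question of~\cite{GKKMS}. Section~\ref{sec:lower} shows that both terms are optimal: no efficient algorithm exceeds $\alpha^*$, and on every matroid of rank at least five, even ratio $1/3$ requires error $\Omega(\log|\I|/\eps)$. Table~\ref{tab} gives a comparison. Note that $\log|\I|\le r\log(en/r)$, and that $\log|\I|$ can be as small as $O(r+\log n)$.

The dependence on $\eta$ in Theorem~\ref{th:intro} is not explicit. For each $\eta$ the algorithm contains a finite table of rational numbers, independent of the instance, whose existence we prove by compactness. We make no claim of practicality.

\begin{table}[H]\centering
\begin{tabular}{|l|l|c|c|c|}\hline
& & Privacy & Ratio & Additive error\\\hline
Monotone & \cite{CNZ} & $(\eps,\delta)$ & $1-1/e-\eta$ & $r\log n\log(1/\delta)/\eps$\\
& \cite{GKKMS} & $\eps$ & $1-1/e-\eta$ & $r\log n/\eps$\\
& This work & $\eps$ & $1-1/e-\eta$ & $\log|\I|/\eps$\\\hline
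Non-monotone & \cite{CNZ} & $(\eps,\delta)$ & $1/e-\eta$ & $r\log n\log(1/\delta)/\eps$\\
& This work & $\eps$ & $\alpha^*-\eta$ & $\log|\I|/\eps$\\\hline
\end{tabular}
\caption{Guarantees under a matroid constraint, for constant $\eta$ and $\gamma$, up to constant factors in the error.}\label{tab}
\end{table}

\subsection{Related work}
\paragraph{Submodular maximization}
Continuous Greedy attains the optimal ratio $1-1/e$ for monotone functions~\cite{CCPV}. For non-monotone functions the ratio has grown from $1/e$~\cite{FNS} to $0.401$~\cite{BF}, and recently to $2\sqrt3-3$ in a preprint of Aggarwal and Du~\cite{AD}. Hardness results rest on Vondr\'ak's symmetry gap~\cite{V,FK}. The optimal non-private threshold is the subject of the recent preprint~\cite{Thr}. We do not use that work, and we claim no priority for the non-private consequences of Theorem~\ref{th:intro}.

\paragraph{Private submodular maximization}
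Mitrovic et al.~\cite{MBKK} and Rafiey and Yoshida~\cite{RY} study the larger class of functions of bounded sensitivity, with errors superlinear in $r$. The analyses for decomposable functions~\cite{GLMRT,CNZ} charge each agent for its realized marginal values. Ghazi et al.~\cite{GKKMS} observed that for monotone agents this gives a one-sided guarantee, which subsampling turns into pure privacy. We use their reduction, as well as the sampled proxy and the bound on total movement from~\cite{CNZ}.

\subsection{Techniques}
We do not simulate the best non-private algorithm. We use only its existence, which rules out certain hard instances. By duality this yields an inequality that bounds $\alpha^*f(\OPT)$ by the value of a feasible point plus three error terms (Lemma~\ref{lem:cert}). The algorithm makes these terms small on average. Combining a first-order inequality with online gradient ascent follows~\cite{PA,AD}. The difficulty is to do so with a constant number of private steps, each of error $O(\log|\I|)$. Three ideas make this possible.
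\begin{enumerate}
\item \emph{Greedy selection with negative marginals.} Each element receives one persistent random offset, much like the noisy threshold of the sparse vector technique. Shifting these offsets cancels all negative marginals of an agent at constant total cost.
\item \emph{A small kernel.} We run gradient ascent only on a union of constantly many independent sets, where gradients have bounded $\ell_1$-sensitivity. Greedily chosen substitutes stand in for the part of $\OPT$ outside this kernel.
\item \emph{Finding harmful elements.} A non-private algorithm can query very large sets, and might recognize optimal elements by the damage they cause there. We find the damaging elements privately, by showing that the minimum-norm base of a decomposable function has $\ell_1$-sensitivity at most $2$. Section~\ref{sec:cert} shows that large queries offer no further advantage.
\end{enumerate}

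\section{Preliminaries}
We write $\one_S$ for an indicator vector and $x(S)=\sum_{u\in S}x_u$. The operations $\vee,\wedge,\odot$ (maximum, minimum, product) and $x^\pm=\max(\pm x,0)$ act coordinatewise. Throughout, $\eps\in(0,1]$, $\gamma\in(0,1/2]$, $1/\eta\ge2$ is an integer, and
\[\Lambda=\log(|\I|/\gamma).\]
We delete all loops and assume $r\ge1$. Since $|\I|\ge2^r$, we have $r=O(\Lambda)$. Algorithms have value and independence oracles and can sample exponential and Laplace variables.

\subsection{Submodular functions}
The multilinear extension of $f$ is $F(x)=\E f(R(x))$, where $R(x)$ contains each $u$ independently with probability $x_u$.

Call a function $\Phi$ on a box \emph{DR} if its increments in non-negative directions are non-increasing in the base point, and it is concave along those directions. If $\nabla\Phi$ is locally Lipschitz, this means that all second partial derivatives are non-positive almost everywhere. Multilinear extensions of submodular functions are DR. The property survives averages, pointwise limits, and affine substitutions with non-negative coefficients. For a non-negative DR function and $\theta\in[0,1]$, concavity gives
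\begin{equation}\label{eq:scale}
\Phi(\theta x)\ge\theta\Phi(x),\qquad \Phi(\theta x+(1-\theta)y)\ge\theta^2\Phi(x).
\end{equation}
For the second bound, move the increasing coordinates first and the decreasing ones afterwards. If $\Phi$ is also differentiable and $x_u\in[\sigma,1-\sigma]$ for $u\in A$, then
\begin{equation}\label{eq:l1}
\sum_{u\in A}|\partial_u\Phi(x)|\le2\Phi(x)/\sigma .
\end{equation}
Indeed, $\Phi$ stays non-negative if we lower by $\sigma$ all coordinates of $A$ with positive derivative, or raise all those with negative derivative.

\begin{lemma}[{\cite[Lemma 2.2]{BFNS}}]\label{lem:sample}
If $f\ge0$ is submodular and a random set $R$ contains each element outside $O$ with probability at most $p$, then $\E f(R\cup O)\ge(1-p)f(O)$.
\end{lemma}

\begin{lemma}[\cite{CNZ}]\label{lem:move}
Let $h:2^E\to[0,C]$ be submodular, and add the elements of $E$ in any order. The positive marginals sum to at most $C$, and the negative ones to at least $-C$.
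\end{lemma}
\begin{proof}
Let $A$ be the set of elements with positive marginal. By submodularity their marginals sum to at most $h(A)-h(\emptyset)$. The others therefore sum to at least $h(E)-h(A)$.
\end{proof}

\subsection{Matroid constraints}
The matroid polytope is $P=\{q\ge0:q(T)\le\rk(T)\ \forall T\subseteq\N\}$. We use the following standard facts~\cite{F}. Each $q\in P$ has a largest tight set $T(q)$, which grows with $q$. Coordinate $u$ can be raised by exactly $\min_{T\ni u}(\rk(T)-q(T))$. All maximal points of $P$ below a given vector have the same coordinate sum. These quantities, and weighted Euclidean projections onto $P$, are computable in polynomial time.

\begin{lemma}[Swap rounding~\cite{CVZ}]\label{lem:swap}
Given $x\in P$, one can sample $S\in\I$ in polynomial time, without access to $f$, so that $\E\one_S=x$, $\E f(S)\ge F(x)$, and $\Pr[A\subseteq S]\le\prod_{u\in A}x_u$ for all $A$.
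\end{lemma}

\subsection{Differential privacy}
An algorithm is $\eps$-differentially private if changing one agent's function changes the probability of any event by a factor of at most $e^\eps$. It has \emph{insertion cost} $c$ if replacing a zero function by an arbitrary one multiplies the probability of any event by at most $e^c$. This is the one-sided notion used in~\cite{GKKMS}. Insertion costs add under adaptive composition. If an insertion moves a vector by at most $C$ in $\ell_1$, releasing it with Laplace noise of scale $1/\beta$ has cost $\beta C$.

\begin{lemma}[after~\cite{GKKMS}]\label{lem:reduce}
Suppose an algorithm of insertion cost $1/3$ lists at most $\ell$ points of $P$, and with probability $1-\gamma$ one of them has $F(x)\ge\alpha f(\OPT)-\kappa$. Then, with polynomial overhead, an $\eps$-differentially private algorithm finds $S\in\I$ such that, with probability $1-O(\gamma)$,
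\[f(S)\ge(\alpha-O(\eta))f(\OPT)-O\big((\kappa+\log\ell+\Lambda/\eta)/\eps\big).\]
\end{lemma}
\begin{proof}
Round every point $O(\eta^{-1}\log(1/\gamma))$ times. By Markov's inequality for $f(\OPT)-f(S)$, a rounding falls below $F(x)-\eta f(\OPT)$ with probability at most $1/(1+\eta)$. Select one rounded set by the Exponential Mechanism~\cite{MT} with privacy parameter $1/3$, losing $O(\log\ell+\Lambda/\eta)$. The total insertion cost is below $\log2$.

Run this procedure after keeping each agent with probability $q=\eps/3$ and replacing the others by zero. An insertion now multiplies every probability by a factor in $[1-q,1+q]$, and $(1+q)/(1-q)\le e^\eps$. By Chernoff's bound and a union bound over $\I$, with probability $1-\gamma$ the subsampled value of every $S\in\I$ is $(1\pm\eta)qf(S)\pm O(\Lambda/\eta)$. Dividing by $q$ gives the claim.
\end{proof}

\subsection{Concentration inequalities}
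Let $\|\zeta\|_\M=\max_{B\in\I}\sum_{u\in B}|\zeta_u|$. Thus $\sum_u|\zeta_u|x_u\le t\|\zeta\|_\M$ for $x\in tP$. Markov's inequality and a union bound over $\I$ give the following.

\begin{lemma}\label{lem:noise}
If the $\zeta_u$ are independent and $\E e^{\beta|\zeta_u|/2}\le c$, then $\|\zeta\|_\M\le\frac2\beta(\Lambda+r\log c)$ with probability $1-\gamma$.
\end{lemma}

\section{Monotone Decomposable Submodular Maximization}
Both of our algorithms rely on Algorithm~\ref{alg:greedy}, a descending-threshold greedy algorithm~\cite{BV} with exponential noise as in~\cite{GKKMS}. It also returns dual prices $\pi$. It can reserve capacity for a vector $y$, of which it may give up a part $e$ to more valuable elements. Reservations are needed only in Section~\ref{sec:non}.

\begin{algorithm}[H]
\caption{\textsc{Priced Greedy}}\label{alg:greedy}
\begin{algorithmic}[1]
\State \textbf{Input:} $h=\sum_Ih_I$ with $h_I:2^E\to[0,C]$ submodular; noise rate $\beta\le1$; integer $N$; a set $K$ disjoint from $E$; a reservation $y\in P\cap\frac1N\mathbb Z^\N$ supported on $K$; integer priorities $\kappa_u\ge1$ for $u\in K$.
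\State Draw independent exponential variables $\zeta_u,X_{u,\theta}$ of rate $\beta$. Set $Z=\emptyset$ and $q=0$.
\For{$\theta=\theta_{\max},\dots,1$, where $\theta_{\max}=\max(\lceil Cm\rceil,\max_u\kappa_u)$}
\For{$u\in K$ with $\kappa_u=\theta$}
\State Raise $q_u$ as far as $q\in P$ and $q_u\le y_u$ allow.
\EndFor
\For{$u\in E\setminus Z$, in a fixed order}
\If{$u\notin T(q)$ and $h(u\mid Z)-\zeta_u+X_{u,\theta}\ge\theta$}
\State Add $u$ to $Z$, and set $q_u=1/N$ and $\theta_u=\theta$.
\EndIf
\EndFor
\State Set $T_\theta=T(q)$.
\EndFor
\State Let $\pi_u=|\{\theta:u\in T_\theta\}|$, truncated at $\kappa_u$ if $u\in K$.
\State \Return $Z$, $e=(y-q)^+$ and $\pi$.
\end{algorithmic}
\end{algorithm}

For monotone agents, let $G$ be the estimate of $F$ defined below and start from $x^0=0$. For $t=1,\dots,1/\eta$, run Algorithm~\ref{alg:greedy} with $E=\N$, $K=\emptyset$, $N=1$, $\beta=1/3$ and $h(Z)=G(x^{t-1}+\eta\one_Z)$, and set $x^t=x^{t-1}+\eta\one_Z$. The last point lies in $P$, and we apply Lemma~\ref{lem:reduce} to it.

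\begin{theorem}\label{th:mono}
For monotone agents this algorithm is $\eps$-differentially private and runs in time polynomial in $n,m,1/\eta,\log(1/\gamma)$. With probability $1-O(\gamma)$,
\[f(S)\ge(1-1/e-O(\eta))f(\OPT)-O\Big(\frac{\Lambda+r\log(1/\eta)}{\eta\eps}\Big).\]
\end{theorem}

\subsection{Function estimation}\label{sec:est}
As in~\cite{CNZ}, draw uniform vectors $U^j\in[0,1]^\N$, let $G_I(x)$ be the average over $j$ of $f_I(\{u:U^j_u<x_u\})$, and let $G=\sum_IG_I$. For $v\ge0$, each sample contributes to $Z\mapsto G_I(x+v\odot\one_Z)$ a term of the form $f_I(R\cup(Z\cap A))$. This set function is therefore submodular with range in $[0,1]$, whatever the samples are. Our privacy arguments hold for every fixed choice of samples.

By Hoeffding's inequality, $O(m^2\sigma^{-2}\log(Q/\gamma))$ samples give $|G-F|\le\sigma$ at $Q$ prescribed points with probability $1-\gamma$. Here we take $\sigma=1$ and the $(1+1/\eta)^n$ points of the $\eta$-grid.

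\subsection{Utility analysis}
\begin{lemma}\label{lem:greedy}
In Algorithm~\ref{alg:greedy}, let $\Theta=\frac1N\sum_{u\in Z}\theta_u$. For $\tau\in(0,1/2]$, let $Y_u=\max_\theta(X_{u,\theta}-\tau\theta)^+$. Then:
\begin{enumerate}[label=(\alph*),nosep]
\item $y-e+\frac1N\one_Z\in P$ and $\ip\kappa e\le\Theta$;
\item $\ip\pi{o-y}\le\Theta$ for all $o\in P$;
\item $h(u\mid Z\setminus\{u\})\le\pi_u+1+\zeta_u$ for $u\in E\setminus Z$, and also for $u\in Z$ if $N=1$;
\item $(1-\tau)\Theta\le\frac1N(h(Z)-h(\emptyset))+\|Y\|_\M$.
\end{enumerate}
With probability $1-2\gamma$, both $\|\zeta\|_\M$ and $\|Y\|_\M$ are $O\big(\beta^{-1}(\Lambda+r\log\frac1{\beta\tau})\big)$.
\end{lemma}
\begin{proof}
All slacks are multiples of $1/N$, so $q$ stays in $P$. Let $q^\theta,Z_\theta$ be the state after threshold $\theta$, and let $K_\theta=\{u\in K:\kappa_u\ge\theta\}$. Note that $\sum_\theta|Z_\theta|/N=\Theta$.

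(a) The point $q^\theta$ is maximal in $P$ below $y\odot\one_{K_\theta}+\frac1N\one_{Z_\theta}$, so its coordinate sum is at least $y(K_\theta)$. That sum equals $y(K_\theta)-e(K_\theta)+|Z_\theta|/N$. Hence $e(K_\theta)\le|Z_\theta|/N$, and we sum over $\theta$.

(b) Tightness gives $o(T_\theta)\le q^\theta(T_\theta)\le y(T_\theta\cap K_\theta)+|Z_\theta|/N$. Sum over $\theta$, using that the $T_\theta$ are nested.

(c) This is trivial if $\pi_u=\theta_{\max}$. Otherwise $u\notin T_{\pi_u+1}$, so $u$ was tested and rejected at threshold $\pi_u+1$. (When $N=1$, an accepted element is tight at once.) Its marginal was then below $\pi_u+1+\zeta_u$, and marginals only fall.

(d) An accepted element has marginal at least $(1-\tau)\theta_u-Y_u$, and $\frac1N\one_Z\in P$.

Finally, $\E e^{\beta\zeta_u/2}=2$ and $\E e^{\beta Y_u/2}\le1+\sum_{\theta\ge1}2e^{-\beta\tau\theta/2}\le1+4/(\beta\tau)$, so Lemma~\ref{lem:noise} applies.
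\end{proof}

In round $t$ of the monotone algorithm, $h(u\mid Z\setminus\{u\})=\eta\,\partial_uF(x^t)\pm2$. Monotonicity and concavity give $f(\OPT)-F(x^t)\le\sum_{u\in\OPT}\partial_uF(x^t)$. By (c), (b) and (d) with $\tau=\eta$, with probability $1-O(\gamma)$ every round satisfies
\[F(x^t)-F(x^{t-1})\ge\eta(1-\eta)\big(f(\OPT)-F(x^t)\big)-O(\Lambda+r\log(1/\eta)).\]
Since $(1+\eta(1-\eta))^{-1/\eta}=1/e+O(\eta)$, iterating gives
\begin{equation}\label{eq:mono}
F(x^{1/\eta})\ge(1-1/e-O(\eta))f(\OPT)-O\big((\Lambda+r\log(1/\eta))/\eta\big).
\end{equation}

\subsection{Privacy analysis}
\begin{lemma}\label{lem:greedypriv}
Algorithm~\ref{alg:greedy} has insertion cost $2\beta C$. If the inserted $h_I$ is monotone, the probability of a transcript with output $Z$ grows by a factor of at most $e^{\beta(h_I(Z)-h_I(\emptyset))}$.
\end{lemma}
\begin{proof}
Fix a transcript of acceptances and rejections; it determines the output. For $u\in Z$ let $Z^u$ be the set accepted before $u$, and for $u\in E\setminus Z$ let $Z^u=Z$. Put $n_u=h_I(u\mid Z^u)^-$. Order $E$ by listing $Z$ first, in order of acceptance. Lemma~\ref{lem:move} and submodularity give $\|n\|_1\le C$ and $\sum_{u\in Z}h_I(u\mid Z^u)^+\le C$.

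Compare the run with agent $I$ and offsets $\zeta$ to the run without $I$ and with offsets $\zeta+n$. When $u$ is tested against a current set $Z'\subseteq Z^u$, the first score exceeds the second by $h_I(u\mid Z')+n_u\ge0$. So each rejection is at most as likely in the first run. The acceptance of $u$ is more likely by a factor of at most $\exp(\beta h_I(u\mid Z^u)^+)$. The density of the offsets at $\zeta$ is $e^{\beta\|n\|_1}$ times their density at $\zeta+n$. Multiplying and integrating over $\zeta$ proves the first claim. For monotone $h_I$ we have $n=0$, and the marginals telescope.
\end{proof}

Over the rounds of the monotone algorithm, the exponents telescope to $\beta(G_I(x^{1/\eta})-G_I(0))\le1/3$. Theorem~\ref{th:mono} now follows from~\eqref{eq:mono} and Lemma~\ref{lem:reduce}.

\section{Non-monotone Decomposable Submodular Maximization}\label{sec:non}
The algorithm needs two more ingredients: an inequality that guides it, and a way to find harmful elements.

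\paragraph{The inequality}
We will divide a kernel $K\subseteq\N$ into $d=N-1$ classes, where class $c$ is allotted fractional value $p_c=c/N$. In the next definition, $a_c$ and $b_c$ stand for the levels of the optimal and non-optimal parts of class $c$. The variable $s$ is the amount of substitutes used, and $\Delta$ is the marginal value of the optimal elements outside $K$.

\begin{definition}
Fix integers $L\ge N\ge2$ and let $\delta=1/L^2$. A \emph{profile} is a pair of polynomials $\Phi,\Delta$ on $\{(a,b,s)\in[0,1]^d\times[0,1]^d\times[0,L]\}$ such that $\Phi$ and $\Phi+\Delta$ are DR with values in $[0,N+s]$, and $\Delta$ is non-increasing.

A \emph{grid point} is a pair $g=(x,s)$ with $x\in(0,1)^d$ and $s\in(0,L]$, all of whose coordinates are multiples of $1/L$. We identify it with $(x,x,s)$. It is \emph{feasible} if $x\le p$ and $s\le1$. Define
\begin{align*}
\val&=(\Phi+\Delta)(\one,0,0),&\bias_c(g)&=(1-p_c)\,\partial_{a_c}\Phi(g)-p_c\,\partial_{b_c}\Phi(g),\\
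\harm&=-\Delta(\one,\one,L),&\gap(g)&=\Delta(g)-\frac{\Phi(x,x,s)-\Phi(x,x,(1-\delta)s)}{\delta s}.
\end{align*}
\end{definition}

\begin{lemma}\label{lem:cert}
For every $N\ge2$ and $\xi>0$ there are an integer $L\ge N$ and rationals $\psi_c(g)$, $\nu(g)\ge0$, $\mu\ge0$ such that every profile satisfies
\[\alpha^*\val\le\max_{g\ \mathrm{feasible}}\Phi(g)+\sum_{g,c}\psi_c(g)\bias_c(g)+\sum_g\nu(g)\gap(g)+\mu\harm+2\xi.\]
\end{lemma}
We prove this in Section~\ref{sec:cert}.

\paragraph{Harm vectors}
For a submodular $\phi\ge0$, let $\hat\phi$ be the Lov\'asz extension of $\phi-\phi(\emptyset)$, and let $z$ minimize $\hat\phi(z)+\frac12\|z\|_2^2$ over $\mathbb R^\N$. Then $-z$ is the minimum-norm point of the base polytope. It is computable in polynomial time, and the set $\{z>0\}$ is tight for it~\cite{F,Bach}. Consequently
\begin{equation}\label{eq:harm}
\phi(S)\ge\phi(\emptyset)-z^+(S)\quad\text{for all }S,\qquad\|z^+\|_1\le\phi(\emptyset).
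\end{equation}
We call $z^+$ the \emph{harm vector} of $\phi$.

\paragraph{The algorithm}
Let $\xi=\eta^2$ and $\lambda=1-2\xi$. The noise rate $\beta$ is a small constant, fixed in Section~\ref{sec:priv}, and a \emph{noisy} vector has independent Laplace noise of scale $1/\beta$ added to it. We write exact expectations for now and replace them by estimates in Section~\ref{sec:est2}.

We first bound the marginals by a greedy step, in the spirit of~\cite{BFS}. Run Algorithm~\ref{alg:greedy} with $E=\N$, $K=\emptyset$, $N=1$ and $h(Z)=F(\eta\one_Z)/\eta$, and set
\[x^0=\eta\one_Z,\qquad w=\pi+\one,\qquad\tF(x)=F(x+x^0-x\odot x^0).\]
Then run Algorithm~\ref{alg:stage} $1/\xi$ times, starting from $(K,k)=(\emptyset,1)$ and feeding each output to the next call. The invariant $\one_K\in kP$ is preserved, because each set $Z$ has $\one_Z\in NP$. The integer $M$ depends only on $k$ and $\xi$ and is fixed in Section~\ref{sec:util}.

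Finally, for every listed point $x$, pass $(x+x^0-x\odot x^0)/(1+\eta)$ to Lemma~\ref{lem:reduce}. This vector lies in $P$ whenever $x$ does.

\begin{algorithm}[H]
\caption{\textsc{Kernel Stage}}\label{alg:stage}
\begin{algorithmic}[1]
\State \textbf{Input:} a set $K$ and an integer $k$ with $\one_K\in kP$.
\State Set $N=k/\xi$ and $T=(Mk/\xi)^2$. Take $L,\psi,\nu,\mu$ from Lemma~\ref{lem:cert}. Set $y^1=0$ and $A_1=K$.
\For{$t=1,\dots,T$}
\State For $u\in K$ let $c(u)=\lfloor N\lambda y^t_u\rfloor+1\le d$ and $\bar y_u=c(u)/N$. Let $\bar y=0$ outside $K$.
\State For $x\in[0,1]^d$ let $[x]_u=x_{c(u)}$ if $u\in A_t$, and $[x]_u=0$ otherwise.
\State Let $\Gamma(v)=\sum_{g=(x,s)}\nu(g)\tF([x]+sv)/s$, and set $v^0=e^0=0$.
\For{$i=1,\dots,M$}
\State Let $E=\N\setminus(K\cup\operatorname{supp}v^{i-1})$ and $h(Z)=\frac N\delta\Gamma\big((1-\delta)v^{i-1}+\frac\delta N\one_Z\big)$.
\State Get $(Z,e,\pi^i)$ from Algorithm~\ref{alg:greedy}, with reservation $\bar y$ and priorities $Mw$. Mark $Z$.
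\State Set $v^i=(1-\delta)v^{i-1}+\frac\delta N\one_Z$ and $e^i=(1-\delta)e^{i-1}+\delta e$.
\State List the point $([x]-e^i)^++sv^i$ for each feasible grid point $(x,s)$.
\State Let $\hat z$ be the noisy harm vector of $\phi(S)=\tF\big(([\one]+Lv^i)\vee\one_S\big)$.
\State Mark $B_1,\dots,B_M$, where $B_j\in\I$ maximizes $\hat z(B_j)$ subject to avoiding $B_1,\dots,B_{j-1}$.
\EndFor
\State For $u\in A_t$ let $G^t_u=\avg_i\sum_{g=(x,s)}\psi_{c(u)}(g)\,\partial_u\tF([x]+sv^i)$. Let $\hat G^t$ be its noisy version.
\State Let $X_t=\{u\in A_t:|\hat G^t_u|>Mw_u\}$ and $\ell^t=\hat G^t\odot\one_{A_t\setminus X_t}-\avg_i\pi^i\odot\one_K$.
\State Let $y^{t+1}$ be the point of $P$ supported on $K$ nearest to $\big(y^t_u+\frac{\ell^t_u}{2M\sqrt Tw_u}\big)_u$ in the norm $(\sum_uw_uy_u^2)^{1/2}$.
\State Form $A_{t+1}$ from $A_t$ by \emph{retiring} the elements that lie in $\xi T$ of the sets $X_1,\dots,X_t$.
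\EndFor
\State \Return the union of $K$ and all marked sets, and $k+TM(N+M)$.
\end{algorithmic}
\end{algorithm}

The inner loop is a local search on the auxiliary potential $\Gamma$, in the spirit of~\cite{FW}. It uses disjoint sets $Z$, so $v^i\in P$ and $\|v^i\|_\infty\le\delta/N$. All arguments of $\tF$ therefore lie in the unit cube.

\begin{theorem}\label{th:non}
For every $\eta$ there is a constant $C_\eta$ such that the algorithm is $\eps$-differentially private, runs in time $C_\eta\operatorname{poly}(n,m,\log(1/\gamma))$, and with probability $1-O(\gamma)$ returns $S\in\I$ with
\[f(S)\ge(\alpha^*-O(\eta))f(\OPT)-C_\eta\Lambda/\eps .\]
\end{theorem}

Rescaling $\eta$ and $\gamma$ gives Theorem~\ref{th:intro}. Theorem~\ref{th:non} follows from Lemma~\ref{lem:reduce} together with Theorems~\ref{th:util} and~\ref{th:priv} below. For the running time, note that the numbers of subroutine calls and of listed points depend only on $\eta$, and that $\theta_{\max}=O_\eta(m)$.

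\subsection{Function estimation}\label{sec:est2}
For each function $h$ and $\phi$, we replace $F$ by a fresh proxy from Section~\ref{sec:est}, accurate enough that $h$ or $\phi$ changes by at most $1$ on every set. Each agent's part remains submodular, with the same range bound.

By~\eqref{eq:l1}, an agent's contribution to $G^t$ has $\ell_1$-norm at most $C_0=2L\sum_g\max_c|\psi_c(g)|$. We estimate it by sampling to within $\ell_1$-distance $1/m$, and replace the estimate by zero if its norm exceeds $C_0+1$.

With polynomially many samples, the following holds with probability $1-\gamma$. All estimates are accurate, and every Laplace noise vector and every vector $\zeta,Y$ of Lemma~\ref{lem:greedy} has $\|\cdot\|_\M=O_\eta(\Lambda)$. Here we take $\tau=1/2$ in the first greedy call and $\tau=1/M$ in the others. The utility analysis is deterministic on this event. We write $\lesssim$ for an inequality that holds up to an \emph{additive} $O_\eta(\Lambda)$. For example, $\|\hat G^t-G^t\|_1\lesssim0$, since $\one_K\in kP$.

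\subsection{Utility analysis}\label{sec:util}
\begin{theorem}\label{th:util}
All listed points lie in $P$. On the event above, one of them satisfies $\tF(x)\gtrsim(\alpha^*-O(\eta))f(\OPT)$.
\end{theorem}

By~\eqref{eq:scale}, the final division by $1+\eta$ costs only a further factor $1+\eta$.

\paragraph{The scale of the errors}
Let $\bar w=w+\zeta+2\cdot\one$, where $\zeta$ is the offset vector of the first greedy call, and let $W=\tF(0)+\|\bar w\|_\M$. Lemma~\ref{lem:greedy}(c) gives $\partial_uF(x^0)\le\bar w_u$, so $\nabla\tF\le\bar w$ everywhere. Parts (b) and (d) give $\|\pi\|_\M\lesssim2f(\OPT)/\eta$. Hence
\begin{equation}\label{eq:W}
W\lesssim3f(\OPT)/\eta,\qquad\tF(x)\le jW\quad\text{for }x\in jP\cap[0,1]^\N,\ j\ge1 .
\end{equation}
Below, $C$ denotes constants that depend only on $k$ and $\xi$, and hence on $L,\psi,\nu,\mu$, but not on $M$ or $\beta$. We choose $M\ge2$ so that $M\ge C/\xi^2$ for each of the finitely many such constants.

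\paragraph{A good stage}
Write $O=\OPT$. The $1/\xi$ stages add disjoint sets to the kernel, and $w(O)\le W$. So some stage, with input $K$ and output $K'$, has $w(O\cap(K'\setminus K))\le\xi W$. Fix this stage, and let $O_v=O\cap K$ and $O_h=O\setminus K'$. Then $O_h$ is disjoint from $K$ and from every set marked in the stage.

In round $t$, the vector $\rho=\bar y-\lambda y^t$ satisfies $0\le\rho\le\one_K/N$, so $\rho\in\xi P$ and $\bar y\in P$. The vector $o=\lambda\one_{O_v}+\rho$ satisfies
\begin{equation}\label{eq:o}
o+\lambda\one_{O_h}\in P,\qquad o-\bar y=\lambda(\one_{O_v}-y^t).
\end{equation}
Let $o^t$ equal $o$ on $A_t\setminus X_t$, equal $\bar y$ on $X_t$, and vanish elsewhere. For each pair $(t,i)$, define
\[\Phi(a,b,s)=\tF\big(o^t\odot[a]+(\one-o^t)\odot[b]+sv^i\big),\]
and let $\Phi+\Delta$ be the same expression with $\lambda\one_{O_h}$ added to the argument. The arguments lie in $(k+s+1)P$, and $k+1\le N$. By~\eqref{eq:W}, $(\Phi/W,\Delta/W)$ is a profile. Thus $(\Phi,\Delta)$ satisfies Lemma~\ref{lem:cert} with $2\xi W$ as the last term. We bound the terms of this inequality in turn.

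\begin{claim}\label{cl:val}
$\avg_{t,i}\val\gtrsim\tF(\one_O)-7\xi W$.
\end{claim}
\begin{proof}
By~\eqref{eq:l1} and~\eqref{eq:W}, $\|\hat G^t\|_1\lesssim CW$. A retired element $u$ contributes at least $\xi TMw_u$ to $\sum_t\|\hat G^t\|_1$. The elements that are ever retired therefore have total weight $\lesssim CW/(\xi M)\le\xi W$.

Pick $t$ uniformly and let $R=R(o^t+\lambda\one_{O_h})$, so that $\avg\val=\E\tF(\one_R)$. Each element lies in $X_t$ with probability at most $\xi$. So an element outside $O$ lies in $R$ with probability at most $2\xi$, and a never retired element of $O_v\cup O_h$ is missing from $R$ with probability at most $3\xi$. The remaining elements of $O$ have weight $\lesssim2\xi W$. By Lemma~\ref{lem:sample},
\[\E\tF(\one_R)\ge\E\tF(\one_{R\cup O})-\E\,\bar w(O\setminus R)\gtrsim(1-2\xi)\tF(\one_O)-5\xi W .\]
Finally, $\tF(\one_O)\le W$.
\end{proof}

For the $i$-th greedy call of a round, Lemma~\ref{lem:greedy}(d) and~\eqref{eq:W} give
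\begin{equation}\label{eq:Theta}
\Theta_i\lesssim CW,\qquad\Theta_i\lesssim\tfrac1\delta\big[\Gamma(v^i)-\Gamma((1-\delta)v^{i-1})\big]+CW/M .
\end{equation}

\begin{claim}\label{cl:feas}
For a feasible $g$, the corresponding listed point $x'$ lies in $P$, and $\Phi(g)\lesssim\tF(x')+\xi W$.
\end{claim}
\begin{proof}
Lemma~\ref{lem:greedy}(a) and induction on $i$ give $\bar y-e^i+v^i\in P$ and $0\le e^i\le\bar y$. Since $[x]\le\bar y$ and $s\le1$, we get $x'\in P$; this holds in every stage and for all values of the noise. Also $\ip w{e^i}\le\max_j\Theta_j/M\lesssim\xi W$. Now use $\Phi(g)=\tF([x]+sv^i)$ and $\nabla\tF\le\bar w$.
\end{proof}

\begin{claim}\label{cl:harm}
$\mu\harm\lesssim\xi W$.
\end{claim}
\begin{proof}
By concavity and~\eqref{eq:harm}, $\harm\lesssim z^+(O_h)$. The set $O_h$ was available when each $B_j$ was chosen, and the $B_j$ are disjoint. So
\[z^+(O_h)\lesssim\hat z(O_h)\le\avg_j\hat z(B_j)\lesssim\|z^+\|_1/M\lesssim(k+L)W/M.\qedhere\]
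\end{proof}

\begin{claim}\label{cl:reg}
$\avg_{t,i}\big[\sum_{g,c}\psi_c(g)\bias_c(g)+\sum_g\nu(g)\gap(g)\big]\lesssim3\xi W$.
\end{claim}
\begin{proof}
Fix $t$. By the chain rule,
\[\bias_c(g)=\sum_{u\in A_t:\,c(u)=c}\partial_u\tF([x]+sv^i)\,(o^t_u-\bar y_u).\]
The terms with $u\in X_t$ vanish, so~\eqref{eq:o} gives
\begin{equation}\label{eq:bias}
\avg_i\sum_{g,c}\psi_c(g)\bias_c(g)\lesssim\lambda\ip{\hat G^t\odot\one_{A_t\setminus X_t}}{\one_{O_v}-y^t}.
\end{equation}

Next, $O_h\subseteq E\setminus Z$ in every greedy call, and multilinearity gives $h(u\mid Z)=\partial_u\Gamma(v^i)\pm2$ for $u\in O_h$. We use concavity, then Lemma~\ref{lem:greedy}(c), and then Lemma~\ref{lem:greedy}(b) with~\eqref{eq:o}:
\[\sum_g\nu(g)\Delta(g)\le\lambda\sum_{u\in O_h}\partial_u\Gamma(v^i)\lesssim\lambda\pi^i(O_h)\le\Theta_i-\lambda\ip{\pi^i}{\one_{O_v}-y^t}.\]
To obtain $\sum_g\nu(g)\gap(g)$ we subtract $\frac1\delta[\Gamma(v^i)-\Gamma((1-\delta)v^i)]$. After substituting~\eqref{eq:Theta}, the terms $\frac1\delta[\Gamma((1-\delta)v^i)-\Gamma((1-\delta)v^{i-1})]$ telescope to at most $CW$. Therefore
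\begin{equation}\label{eq:gap}
\avg_i\sum_g\nu(g)\gap(g)\lesssim CW/M-\lambda\ip{\avg_i\pi^i}{\one_{O_v}-y^t}.
\end{equation}

The right sides of~\eqref{eq:bias} and~\eqref{eq:gap} sum to at most $\xi W+\lambda\ip{\ell^t}{\one_{O_v}-y^t}$. By construction, $|\ell^t_u|\le2Mw_u$. The regret bound for projected gradient ascent~\cite{Z}, in the $w$-weighted norm and with step $\sigma=1/(2M\sqrt T)$, gives
\[\sum_t\ip{\ell^t}{\one_{O_v}-y^t}\le\frac{w(O_v)}{2\sigma}+\frac\sigma2\sum_t\sum_{u\in K}\frac{(\ell^t_u)^2}{w_u}\le2M\sqrt T\,w(K)\le2\xi TW,\]
where we used $w(K)\le kW$ and $\sqrt T=Mk/\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:util}]
Average Lemma~\ref{lem:cert} over $(t,i)$ and apply Claims~\ref{cl:val}--\ref{cl:reg}. Some listed point then has $\tF(x)\gtrsim\alpha^*\tF(\one_O)-14\xi W$. Lemma~\ref{lem:sample} gives $\tF(\one_O)\ge(1-\eta)f(\OPT)$, and~\eqref{eq:W} gives $\xi W\lesssim3\eta f(\OPT)$.
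\end{proof}

\subsection{Privacy analysis}\label{sec:priv}
The harm vector has $n$ coordinates and depends non-linearly on the data. It is nevertheless stable, by an argument akin to the $L^1$-contraction principle of Crandall and Tartar~\cite{CT}.

\begin{lemma}\label{lem:stable}
Adding a submodular $\phi_I:2^\N\to[0,1]$ to $\phi$ moves the harm vector by at most $2$ in $\ell_1$.
\end{lemma}
\begin{proof}
For any $z,z'$, let $A=\{z>z'\}$ and $0<\sigma\le\min_A(z-z')$. We claim that
\begin{equation}\label{eq:exch}
\hat\phi(z-\sigma\one_A)+\hat\phi(z'+\sigma\one_A)\le\hat\phi(z)+\hat\phi(z').
\end{equation}
Submodularity on level sets gives $\hat\phi(x\vee x')+\hat\phi(x\wedge x')\le\hat\phi(x)+\hat\phi(x')$. Let $y=z\wedge(z'+\sigma\one)$, and apply this to the pairs $(y,z')$ and $(z-\sigma\one,z\wedge z')$:
\begin{align*}
\hat\phi(z'+\sigma\one_A)+\hat\phi(z\wedge z')&\le\hat\phi(y)+\hat\phi(z'),\\
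\hat\phi(z-\sigma\one_A)+\hat\phi(y-\sigma\one)&\le\hat\phi(z-\sigma\one)+\hat\phi(z\wedge z').
\end{align*}
Since $\hat\phi(x-\sigma\one)=\hat\phi(x)-\sigma\hat\phi(\one)$, their sum is~\eqref{eq:exch}.

Now let $z,z'$ be the minimizers for $\phi$ and $\phi+\phi_I$. Compare $z$ with $z-\sigma\one_A$ and $z'$ with $z'+\sigma\one_A$, and add the two optimality inequalities. Using~\eqref{eq:exch} and the sublinearity of $\hat\phi_I$, and letting $\sigma\to0$, we get
\[(z-z')(A)\le\hat\phi_I(\one_A)=\phi_I(A)-\phi_I(\emptyset)\le1.\]
The same argument for $A'=\{z'>z\}$ gives $(z'-z)(A')\le\hat\phi_I(-\one_{A'})=\phi_I(\N\setminus A')-\phi_I(\N)\le1$. Taking positive parts does not increase the distance.
\end{proof}

\begin{theorem}\label{th:priv}
For a suitable $\beta>0$ depending only on $\eta$, producing the list has insertion cost at most $1/3$.
\end{theorem}
\begin{proof}
The data enter in three ways. A greedy call costs $O_\eta(\beta)$ by Lemma~\ref{lem:greedypriv}, because each $h_I$ has range $O_\eta(1)$. A vector $\hat z$ costs $2\beta$ by Lemma~\ref{lem:stable}. A vector $\hat G^t$ costs $(C_0+1)\beta$. Everything else is computed from earlier releases. The number of releases depends on $\eta$ but not on $\beta$, so a small enough $\beta$ suffices.
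\end{proof}

\section{Proof of the Profile Inequality}\label{sec:cert}
We first treat the limiting case, in which the three error terms vanish, by turning it into a hard instance.

\begin{lemma}\label{lem:exact}
Let $\Phi$ and $\Phi+\Delta$ be DR functions on $[0,1]^{2d}\times[0,\infty)$ with values in $[0,N+s]$, where $\Delta$ is non-increasing and non-negative. Suppose that at every $g=(x,x,s)$ with $x\in(0,1)^d$ and $s>0$:
\begin{enumerate}[label=(\roman*),nosep]
\item $(1-p_c)\Phi(g+h\one_{a_c})+p_c\Phi(g-h\one_{b_c})\le\Phi(g)$ whenever $|h|<\min(x_c,1-x_c)$;
\item $\Phi(g)-\Phi(x,x,s-h)\ge h\Delta(g)$ for $0<h<s$;
\item $\Phi(g)\le V$ if $x\le p$ and $s\le1$.
\end{enumerate}
Then $V\ge\alpha^*V^*$, where $V^*=(\Phi+\Delta)(\one,0,0)$.
\end{lemma}
\begin{proof}
Fix $\sigma\in(0,1)$. Write $\bar x_c=p_ca_c+(1-p_c)b_c$, and call $\{a=b\}$ the diagonal. Let $\chi$ be a smooth non-increasing function that equals $1$ on $(-\infty,1]$, is positive on $(1,2)$, and vanishes on $[2,\infty)$. We write $C^{1,1}$ for having a locally Lipschitz gradient.

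\emph{Step 1: smoothing.}
Let $U_0,\dots,U_d$ be independent, with a smooth density supported in $[1/3,2/3]$, and let $U=(U_1,\dots,U_d)$. Replace $\Phi$ by
\[\E\,\Phi\big((1-\sigma)a+\sigma U,\ (1-\sigma)b+\sigma U,\ s+\sigma U_0(1+s)\big),\]
and likewise $\Delta$. This preserves the DR property, non-negativity, monotonicity of $\Delta$, and conditions (i) and (ii); for (ii) we use $\Delta\ge0$. By~\eqref{eq:scale}, (iii) holds with $(1+\sigma N)V$, and the value of $\Phi+\Delta$ at $(\one,0,0)$ is at least $(1-\sigma)^2V^*$.

The operators $D_c=\partial_{a_c}+\partial_{b_c}$ and $D_0=\partial_s$ can be moved onto the density, so each $D_cD_{c'}\Phi$ is locally bounded. It is a sum of second partial derivatives, all non-positive as distributions, so each of them is locally bounded too. Thus $\Phi$ is $C^{1,1}$, and likewise $\Phi+\Delta$. So is $\partial_s\Phi$, because $(1+s)\partial_s\Phi$ is an average of the same form with a smooth signed weight, and hence a difference of two such averages with non-negative weights.

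Since $\Delta$ is bounded and non-increasing, the same reasoning applied to first derivatives gives
\begin{equation}\label{eq:Delta}
|\Delta|,\ |\partial_{a_c}\Delta|,\ |\partial_{b_c}\Delta|,\ (1+s)|\partial_s\Delta|\le C
\end{equation}
everywhere, with $C=C(\sigma,N)$. On the diagonal, (i) and (ii) now give $\bias_c=0$ and $\partial_s\Phi\ge\Delta$. Also $\partial_s\Phi\ge0$ everywhere, since $\Phi$ is concave and non-negative on a half-line.

\emph{Step 2: removing the dependence on large $s$.}
For a large $\ell$, let $\omega(s)=\chi(s/\ell)$ and $\hat s=\int_0^s\omega$. Set
\[A=\Phi(a,b,\hat s),\qquad B=\omega(s)\Delta(a,b,\hat s).\]
Then $A$ is DR, $B$ is non-negative and non-increasing, and $B\le\partial_sA$ on the diagonal. The function $A+B$ is DR in $(a,b)$. For a coordinate $z$ of $(a,b)$, with subscripts denoting derivatives at $(a,b,\hat s)$,
\begin{align*}
\partial_z\partial_s(A+B)&=\omega(\Phi_{zs}+\omega\Delta_{zs})+\omega'\Delta_z,\\
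\partial_s^2(A+B)&=\omega'\Phi_s+\omega^2(\Phi_{ss}+\omega\Delta_{ss})+3\omega\omega'\Delta_s+\omega''\Delta .
\end{align*}
These can be positive only for $s\in[\ell,2\ell]$. There, by~\eqref{eq:Delta}, they are at most $O(C/\ell)$ and $O(C/\ell^2)$ respectively.

Let $\rho$ be smooth, concave and non-decreasing, with $\rho(0)=0$, with $\rho',-\rho''>0$ on $[0,2]$, and constant on $[3,\infty)$. Put
\[R=C'\rho(s/\ell)\Big(N-\sum_c\bar x_c\Big).\]
For a large enough $C'$ independent of $\ell$, both $A+R$ and $A+B+R$ are DR. Fix $\ell\ge1$ so large that $R\le\sigma$ for $s\le1$. The function $A+R$ still has zero bias on the diagonal.

\emph{Step 3: disguising the hidden elements.}
On $s\le2\ell$ we have $\partial_sR\ge\rho_0$ for some $\rho_0>0$. Choose a smooth $\varphi$ that vanishes on $(-\infty,0]$ and satisfies $0\le\varphi'\le1$ and $\varphi(y)\ge y-\rho_0$. Define
\[Q=\partial_sR+\partial_sA+\varphi(B-\partial_sA).\]
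This is a non-decreasing function of the non-increasing functions $\partial_sR$, $\partial_sA$ and $B$, so it is non-increasing. It is $C^{1,1}$, equals $\partial_s(A+R)$ on the diagonal, and vanishes for $s\ge3\ell$. Moreover $Q\ge B$: for $s\le2\ell$ by the choice of $\rho_0$, and for larger $s$ because $B=0$.

Introduce a variable $t\in[0,1]$ and, for a small $\theta>0$, set
\[\Psi=A+R+tB+\theta(1-e^{-t/\theta})(Q-B),\qquad\bar\Psi=(A+R)(\bar x,\bar x,s+t).\]
The derivative $\partial_t\Psi=(1-e^{-t/\theta})B+e^{-t/\theta}Q$ is non-increasing in every variable. The other second derivatives of $\Psi$ are at most $O(\theta)$. The function $\bar\Psi$ is DR. Both functions are non-negative, and both are independent of $(s,t)$ when $s\ge3\ell$.

Since the bias vanishes and $Q=\partial_s(A+R)$ on the diagonal, $\Psi-\bar\Psi$ and its gradient vanish at all diagonal points with $t=0$ or $s\ge3\ell$. Let $\varrho^2=\|a-b\|_2^2+t^2\chi(s/3\ell)^2$. Every point is within distance $O(\varrho)$ of such a point, so
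\begin{equation}\label{eq:close}
|\Psi-\bar\Psi|=O_\theta(\varrho^2),\qquad\|\nabla(\Psi-\bar\Psi)\|=O_\theta(\varrho).
\end{equation}

\emph{Step 4: flattening.}
This step and the next follow the symmetry gap method~\cite{V}. For a small $\tau>0$, let $\chi^*=\chi(\tau\log(1/\varrho))$. It vanishes for $\varrho\le\varrho_0=e^{-2/\tau}$ and equals $1$ for $\varrho\ge1$. Its first and second derivatives are $O(\tau/\varrho)$ and $O(\tau/\varrho^2)$. With $X=\sum_c\bar x_c$, define
\[\Psi^*=\chi^*\Psi+(1-\chi^*)\bar\Psi+\sigma\big(2-e^{-X}-e^{-X-s-t}\big).\]
By~\eqref{eq:close}, every second derivative of $\chi^*\Psi+(1-\chi^*)\bar\Psi$ is at most $O(\theta)+O_\theta(\tau)$. Those involving $s$ or $t$ vanish for $s>6\ell$. In all remaining cases the last term of $\Psi^*$ contributes at most $-\sigma N^{-2}e^{-N-6\ell}$. Choosing $\theta$ and then $\tau$ small therefore makes $\Psi^*$ a non-negative DR function.

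We have $\Psi^*(\one,0,0,1)\ge(1-\sigma)^2V^*$. Where $\varrho\le\varrho_0$, $\Psi^*$ agrees with a DR function $\bar\Psi^*$ of $\bar x$ and $s+t$ alone. When $\bar x\le p$ and $s+t\le1$, we have $\bar\Psi^*\le(1+\sigma N)V+3\sigma$.

\emph{Step 5: the instance.}
Fix an integer $H\ge4(6\ell+1)/\varrho_0$ and let $q\to\infty$. Take a partition matroid in which part $c\in\{1,\dots,d\}$ has $Nq$ elements and capacity $cq$, and part $0$ has $Hq$ elements and capacity $q$. Plant a uniformly random basis.

For a set $S$, let $a_c$ and $b_c$ be the fractions of the planted and unplanted elements of part $c$ that it contains. Let $tq$ and $sq$ be its numbers of planted and unplanted elements in part $0$. Then $S\mapsto\Psi^*(a,b,s,t)$ is non-negative and submodular, and the planted basis has value at least $(1-\sigma)^2V^*$.

The quantities $\bar x$ and $s+t$ do not depend on the planted basis. By Hoeffding's inequality, a fixed $S$ has $\|a-b\|_2\le\varrho_0/2$ and $t\le(s+t)/H+\varrho_0/4$, except with probability $e^{-\Omega(q)}$. These bounds imply $\varrho\le\varrho_0$ whatever the size of $S$: either $s\ge6\ell$, or $t\le\varrho_0/2$.

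Run any algorithm with $2^{o(q)}$ queries on $\bar\Psi^*$, and take a union bound over its queries and its output. With probability $1-o(1)$ it behaves identically on $\Psi^*$, and earns at most $(1+\sigma N)V+3\sigma$. As $\Psi^*$ is bounded, the definition of $\alpha^*$ gives $\alpha^*(1-\sigma)^2V^*\le(1+\sigma N)V+3\sigma$. Let $\sigma\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
For a given $L$, consider the following finite system of strict affine inequalities in a profile:
\begin{gather}
\pm\bias_c(g)<1/L,\qquad\gap(g)<1/L,\qquad\harm<1/L\qquad\text{for all $c$ and $g$,}\label{eq:s1}\\
\Phi(g)<\alpha^*\val-\xi\qquad\text{for all feasible $g$.}\label{eq:s2}
\end{gather}
Suppose it has a solution for every $L=2^j\ge N$. Take the pointwise limit $(\Phi,\Delta)$ of these solutions along a non-principal ultrafilter. Then $\Phi$ and $\Phi+\Delta$ are DR with values in $[0,N+s]$, and $\Delta$ is non-increasing. The bound on $\harm$ gives $\Delta\ge0$.

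Every dyadic $g=(x,s)$ is a grid point for all large $L$. By concavity, the $L$-th solution violates (i) and (ii) of Lemma~\ref{lem:exact} at $g$ by at most $|h|/L$, once $\delta s\le|h|$. So the limit satisfies (i)--(iii) at dyadic points, with $V=\alpha^*V^*-\xi$. A locally bounded, coordinatewise concave function is continuous in the interior of its domain, so (i)--(iii) hold at all the required points. This contradicts Lemma~\ref{lem:exact}.

Hence the system has no solution for some $L$. Profiles form a convex set, and its image under the finitely many affine maps ``left side minus right side'' misses the open negative orthant. By separation, some non-zero, non-negative combination of these maps is non-negative on all profiles.

The zero profile satisfies~\eqref{eq:s1}, so the multipliers of~\eqref{eq:s2} are not all zero. Normalize them to sum to $1$, drop the constants $-1/L$, and bound the resulting average of $\Phi(g)$ by its maximum. This is the claimed inequality, with $\xi$ in place of $2\xi$ and with real coefficients. By~\eqref{eq:l1} and the bound on values, $\bias$, $\gap$ and $\harm$ are bounded uniformly over profiles. The coefficients can therefore be made rational at a further cost of $\xi$.
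\end{proof}

\section{Lower Bounds}\label{sec:lower}
\subsection{Approximation ratio}
Suppose an algorithm, private or not, makes $\operatorname{poly}(n,m)$ queries and guarantees expected value $\alpha f(\OPT)-\operatorname{poly}(n)$ on decomposable functions. Given any non-negative submodular $f\not\equiv0$, let $v=\max_{|S|\le1}f(S)$, so that $f\le nv$ and $f(\OPT)\ge v$. Run the algorithm on $m$ copies of $f/(nv)$. The optimum is at least $m/n$, so for a large polynomial $m$ we obtain ratio $\alpha-o(1)$. Hence $\alpha\le\alpha^*$.

\subsection{Additive error}
Gupta et al.~\cite{GLMRT} proved a packing lower bound for cardinality constraints. The following bound holds for each matroid separately.

\begin{theorem}
Let $\M$ have rank $r\ge5$, let $\eps\le1/20$, and let $m$ be large enough. If an $\eps$-differentially private algorithm guarantees $\E f(S)\ge\frac13f(\OPT)-\kappa$ on $\M$, then $\kappa=\Omega(\log|\I|/\eps)$.
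\end{theorem}
\begin{proof}
We use two random instances, each padded with zero agents.

First, choose $\lfloor r/5\rfloor$ disjoint groups of five elements inside a basis. In each group independently, pick a uniform ordered pair $(u,v)$ of distinct elements, and create $t=\lfloor1/(20\eps)\rfloor$ agents who have value $1$ if $u\in S$ and $v\notin S$, and $0$ otherwise. The optimum is $t\lfloor r/5\rfloor$. Any set satisfies at most $6$ of the $20$ pairs in a group. Comparing with the input in which that group's agents are zero, we see that the algorithm satisfies the chosen pair with probability at most $0.3e^{1/20}<0.32$. Hence $\eps\kappa=\Omega(r)$.

Second, let $p\in P$ be the mean of a uniformly random independent set, and let $H=\sum_up_u\log(1/p_u)$. Subadditivity of entropy gives $\log|\I|\le H+r$. Draw $B$ from $p$ by Lemma~\ref{lem:swap}. For each $u\in B$, create $\lfloor\log(1/p_u)/(10\eps)\rfloor$ agents whose value is the indicator of $u\in S$. Then $\E f(\OPT)\ge H/(10\eps)-r$.

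Let $J(B,S)=\sum_{u\in B\cap S}\log(1/p_u)$, so that $f(S)\le J/(10\eps)$. Let $S_0$ be an independent output on the all-zero input. By group privacy, the relative entropy of $(B,S)$ with respect to $(B,S_0)$ is at most $H/10$. By Lemma~\ref{lem:swap},
\[\E e^{J(B,S_0)}\le\E\prod_{u\in S_0}\big(1+(\one_B)_u/p_u\big)\le2^r.\]
The variational inequality for relative entropy now gives $\E J(B,S)\le H/10+r$. Hence $\eps\kappa\ge H/50-r/2$. Together with the first bound, this gives $H+r=O(\eps\kappa)$.
\end{proof}

\end{document}
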